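# On the divergence of moment minimal error methods under an arbitrarily small error in the adjoint operator

Claude

*Autonomous unpublished manuscript*

The $m$-moment minimal error method solves a consistent linear equation $Aq=f$ by making each step orthogonal to the previous $m$ steps. We ask whether its convergence survives when the adjoint $A^*$ is replaced by $A^*(I-F)$ with a small fixed operator $F$. The operator $A$ is bounded and injective, and all other computations are exact.

For $m=0$ the method converges whenever $\|F\|<1/2$, and this constant is sharp. For $m\ge1$ no positive tolerance exists. If $m=1$ or $m=\infty$, an open set of errors $F$ with zero on its boundary makes the method diverge or break down, for every $A$ and every starting point other than the solution. If the space is infinite-dimensional and the initial error is a nonzero element of the range of $A^*$, one arbitrarily small $F$ makes all the methods with $m\ge1$ diverge. We also bound the accuracy reached before divergence and give a restart rule that restores convergence for $m=1$.

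**Keywords:** ill-posed and inverse problems, quadratic optimization in Hilbert space, minimal error method, Craig's method, unmatched adjoint, lower bounds.

## 1. Introduction

Consider an inverse problem written as an equation $Aq=f$. Here $A:H\to Y$ is a bounded injective linear operator between real Hilbert spaces, and a solution $q^*$ exists. First-order methods for this equation use
$$J(q)=\tfrac12\|Aq-f\|^2,\qquad \nabla J(q)=A^*(Aq-f).$$

Pletnev [1] uses the known value $J(q^*)=0$ to build the $m$-moment minimal error method (MEM). Each iterate minimizes the distance to $q^*$ along the gradient and the last $m$ steps. His Theorem 1 gives optimality for $m=\infty$ among Krylov subspace methods. His Theorems 3 and 5 give convergence for $m=\infty$ with compact $A$, and for every $m$ with strongly convex $J$.

In applications, $A^*$ is evaluated by solving an adjoint boundary value problem. A separately discretized adjoint problem need not give the exact adjoint of the forward solver. The method then receives
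$$\tilde g(q)=A^*(I-F)(Aq-f) \tag{1}$$
in place of the gradient, where $F$ is a bounded operator on $Y$ describing the relative error.

The thermoacoustic experiment in [1] suggests that errors matter. The final distance is about $3\cdot10^{-3}$ for $m=\infty$, but below $10^{-4}$ for $m=1,2,5$. One might therefore hope to extend the convergence theorems to small $F$, at least for small $m$.

We show that such an extension exists only for $m=0$. Let $q_0\ne q^*$.

- For $m=0$, convergence holds whenever $\|F\|<1/2$ and fails for $F=I/2$ (Theorem 1).
- For $m=1$ and $m=\infty$, every $F$ of norm below $1/2$ in an explicit cone causes divergence or breakdown, whatever $A$ and $q_0$ are (Theorem 2). Multiplying the gradient by $0.999$ is enough.
- For $m=1$ and $F=\delta I$, $0<\delta<1/2$, the relative error never falls below $e^{-1/\delta}$. The order $1/\delta$ of the exponent is attained, as $\delta\to0$, on every strongly convex problem whose exact run is long enough (Theorem 3).
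- If $\dim H=\infty$ and $q_0-q^*\in\operatorname{Ran}A^*$, an arbitrarily small $F$, depending on $A$ and $q_0-q^*$, makes the methods diverge for all $1\le m\le\infty$ at once (Theorem 4). For strongly convex $J$ the range condition always holds.

## 2. Earlier work on related questions

With an exact adjoint, all the methods with $m\ge1$ coincide with Craig's method [2]; see [3] for a recent account. Lemma 1 recalls the argument. Hanke [4] studied this method with noisy data.

Conjugate gradients are known to be liable to diverge on inconsistent singular systems [5, 6]. We borrow this mechanism in one step of the proof of Theorem 4. In our results, however, the data are exact and the equation is consistent.

For stationary iterations with an approximate adjoint $C$, the known obstruction to convergence is an eigenvalue of $CA$ with negative real part [7]. It is absent here, since $\langle CAx,x\rangle>0$ for $x\ne0$ when $C=A^*(I-F)$ and $\|F\|<1$.

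Convergence under sufficiently small perturbations is known for the randomized Kaczmarz method [8] and for inexact and flexible conjugate gradients [9, 10]. The latter methods perform a true line search. The MEM step length is a true line search only if the earlier steps were exact, and this is the source of the difference.

I have not found divergence results like Theorems 2 and 4 in the literature. The use of indices of smallest residual in Lemma 3 comes from the analysis of the Landweber iteration in [11].

## 3. Minimal error methods with an inexact adjoint

### *3.1. The method and the error model*

Put
$$e_k=q_k-q^*,\qquad r_k=Ae_k,\qquad N_k=\|r_k\|^2=2J(q_k),\qquad \tilde g_k=\tilde g(q_k).$$
With the gradient (1), the formulas of [1] become
$$s_k=-\tilde g_k+\sum_{i=1}^{\min(m,k)}\frac{\langle\tilde g_k,h_{k-i}\rangle}{\|h_{k-i}\|^2}h_{k-i},\qquad h_k=\frac{N_k}{\|s_k\|^2}s_k,\qquad q_{k+1}=q_k+h_k. \tag{2}$$
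Any $m+1$ consecutive steps are mutually orthogonal. The method stops if $q_k=q^*$. It *breaks down* if $s_k=0$ while $q_k\neq q^*$. It *diverges* if it runs forever and $\|e_k\|\to\infty$.

The iterates do not change when $A$ and $f$ are multiplied by the same positive number, so we assume $\|A\|=1$. Write $B=A^*A$. The functional is strongly convex with condition number at most $\kappa$ if $\|Ax\|^2\ge\|x\|^2/\kappa$ for all $x$.

In the strongly convex case, (1) covers every bounded approximate adjoint $C$. Indeed, one can take $F=AB^{-1}(A^*-C)$, and then $\|F\|\le\sqrt\kappa\,\|C-A^*\|$. For ill-posed problems, smallness of $F$ is a stronger requirement than smallness of $C-A^*$.

Set $p_k=s_k/N_k$ and $p_{-1}=0$. Whenever step $k$ is made,
$$p_k=\frac{h_k}{\|h_k\|^2},\qquad \langle\tilde g_k,h_k\rangle=-N_k,\qquad \|h_k\|\ge\frac{\|r_k\|}{\|I-F\|}. \tag{3}$$
The inequality follows from the second identity and $\|\tilde g_k\|\le\|I-F\|\,\|r_k\|$.

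### *3.2. The exact adjoint*

The following classical fact does not require a consistent equation.

**Lemma 1.** Let $T$ be a bounded operator between Hilbert spaces, and let $\rho_0$ be any vector of its target space. Run (2) with $m=\infty$, residuals $\rho_k=\rho_0+T(h_0+\dots+h_{k-1})$ and gradients $T^*\rho_k$, until $s_k=0$. Let
$$K_k=\operatorname{Lin}\{(T^*T)^jT^*\rho_0:\ 0\le j<k\}.$$
At every index reached, $\operatorname{Lin}\{h_0,\dots,h_{k-1}\}=K_k$, and $s_k=0$ if and only if $K_{k+1}=K_k$. Moreover,
$$T^*\rho_k=\|\rho_k\|^2p_{k-1}-s_k. \tag{4}$$

**Proof.** For $i<k$, the vector $T^*\rho_i$ lies in $\operatorname{Lin}\{h_0,\dots,h_i\}$. Hence
$$\langle\rho_i,\rho_k\rangle=\|\rho_i\|^2+\langle T^*\rho_i,h_i\rangle=0.$$
So $\langle T^*\rho_k,h_i\rangle=\langle\rho_k,\rho_{i+1}-\rho_i\rangle$ equals $\|\rho_k\|^2$ for $i=k-1$ and vanishes for smaller $i$. This is (4).

The other claims follow by induction, the case $k=0$ being immediate. We have $T^*\rho_k=T^*\rho_{k-1}+T^*Th_{k-1}$, with $T^*\rho_{k-1}\in K_k$ and $h_{k-1}\in K_k\setminus K_{k-1}$. Thus $K_k$ and $T^*\rho_k$ together span $K_{k+1}$.

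QED.

By (4), all values $m\ge1$ give the same iterates when $F=0$.

### *3.3. The overshoot of a step*

For $q_k\ne q^*$ define
$$\omega_k=1+\langle p_k,e_k\rangle,\qquad \delta_k=\frac{\langle Fr_k,r_k\rangle}{N_k}.$$
A breakdown at step $k$ forces $\omega_k=1$. If the step is made, then
$$\langle e_{k+1},h_k\rangle=\omega_k\|h_k\|^2,\qquad \|e_{k+1}\|^2-\|e_k\|^2=(2\omega_k-1)\|h_k\|^2. \tag{5}$$
Thus $\omega_k$ is the fraction of the step that lies beyond the point of its line closest to $q^*$. We call it the *overshoot*. The distance to $q^*$ increases exactly when $\omega_k>1/2$.

For $m=1$, formula (2) reads
$$p_k=\beta_kp_{k-1}-\tilde g_k/N_k, \tag{6}$$
where $\beta_0=0$ and $\beta_k=\langle\tilde g_k,h_{k-1}\rangle/N_k$. A *restart* at step $k$ means using $\beta_k=0$ instead. The method with $m=0$ restarts at every step. Relations (3) and (5) remain valid with restarts.

**Lemma 2.** For $m=1$, with or without restarts, and with $\omega_{-1}=0$,
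$$\omega_k=\beta_k\omega_{k-1}+\delta_k. \tag{7}$$
If there is no restart at step $k\ge1$, then
$$\beta_k=1-\delta_k+\frac{\delta_{k-1}N_{k-1}+\chi_k}{N_k},\qquad \chi_k=\langle Fr_k,r_{k-1}\rangle-\langle Fr_{k-1},r_k\rangle. \tag{8}$$

**Proof.** Take the inner product of (6) with $e_k$. Since $\langle p_{k-1},e_k\rangle=\omega_{k-1}$ and $\langle\tilde g_k,e_k\rangle=(1-\delta_k)N_k$, this gives (7). Next,
$$\begin{aligned}\langle\tilde g_k+\tilde g_{k-1},h_{k-1}\rangle&=\langle(I-F)(r_k+r_{k-1}),\,r_k-r_{k-1}\rangle\\&=(1-\delta_k)N_k-(1-\delta_{k-1})N_{k-1}+\chi_k.\end{aligned}$$
By (3), the left side is $\beta_kN_k-N_{k-1}$. This gives (8).

QED.

With exact gradients $\beta_k=1$, so the overshoot passes unchanged from one step to the next. Errors of one sign can therefore accumulate. To measure the accumulation, put
$$\Gamma_{-1}=0,\qquad \Gamma_k=|\beta_k|\Gamma_{k-1}+1.$$
These numbers can be computed during the run, and (7) gives $|\omega_k|\le\|F\|\Gamma_k$.

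**Lemma 3.** Let $\|F\|\le1/2$, and consider an infinite run with $m=1$, with or without restarts. If $(e_k)$ is bounded and $\sum_k\Gamma_k\|h_k\|^2<\infty$, then $\liminf\|e_k\|=0$.

**Proof.** By (3), $r_k\to0$. Since $(e_k)$ is bounded and $\operatorname{Ran}A^*$ is dense, $e_k\to0$ weakly.

There are infinitely many $n$ such that $\|r_n\|\le\|r_k\|$ for all $k\le n$. For such $n$ and $k\le n$, we have $|\langle\tilde g_k,e_n\rangle|\le\frac32N_k$. Then (6) gives $|\langle p_k,e_n\rangle|\le\frac32\Gamma_k$. For $j<n$ it follows that
$$\|e_n\|^2=\langle e_j,e_n\rangle+\sum_{k=j}^{n-1}\langle h_k,e_n\rangle\le\langle e_j,e_n\rangle+\frac32\sum_{k\ge j}\Gamma_k\|h_k\|^2.$$
Let $n\to\infty$ through these indices, and then let $j\to\infty$.

QED.

### *3.4. Rotations that nearly preserve the functional*

For a vector $x\in H$ and an operator $T$ on $H$, define the possibly infinite quantities
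$$\|x\|_*=\sup_{y\ne0}\frac{|\langle x,y\rangle|}{\|Ay\|},\qquad |T|=\sup_{y\ne0}\frac{\|ATy\|}{\|Ay\|}.$$
Then $\|Ax\|\le\|x\|\le\|x\|_*$, and $\|x\|_*$ is finite on $\operatorname{Ran}A^*$. Write $(a\otimes b)y=\langle b,y\rangle a$.

**Lemma 4.** Let $0<\|x\|_*<\infty$. As $\|x'-x\|_*\to0$, there are orthogonal operators $U$ and numbers $c>0$ such that
$$cUx'=x,\qquad c\to1,\qquad |U^{\pm1}-I|\to0.$$

**Proof.** Let $R_a=I-2\,a\otimes a/\|a\|^2$ be the reflection along $a$. Put $u=x/\|x\|$ and $u'=x'/\|x'\|$, and take $U=R_uR_{u+u'}$ and $c=\|x\|/\|x'\|$. Then $Uu'=u$.

Since $|a\otimes b|\le\|a\|_*\|b\|_*$, we have $|R_{u+u'}-R_u|\to0$. The norm $|\cdot|$ is submultiplicative and $R_u^2=I$, which gives the claim.

QED.

## 4. Theorems on convergence and divergence

**Theorem 1. On convergence without moments or with restarts.**

Let $\Gamma\ge1$ and $\Gamma\|F\|<1/2$. Run the $1$-moment MEM, and restart whenever $\Gamma_k$ would otherwise exceed $\Gamma$. Then there is no breakdown, $\|e_k\|$ decreases, and the iterates reach $q^*$ or converge to it.

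In particular, the method with $m=0$ converges whenever $\|F\|<1/2$. For $m=0$ and $F=I/2$, the distance $\|e_k\|$ is constant.

**Proof.** We have $|\omega_k|\le\Gamma\|F\|<1/2$, which excludes breakdown. By (5),
$$\|e_k\|^2-\|e_{k+1}\|^2\ge(1-2\Gamma\|F\|)\|h_k\|^2.$$
For an infinite run this gives $\sum\Gamma_k\|h_k\|^2<\infty$. Lemma 3 and monotonicity then give $\|e_k\|\to0$.

The choice $\Gamma=1$ is the method with $m=0$. For that method and $F=I/2$, formula (7) gives $\omega_k=1/2$ at every step.

QED.

The next theorem shows that the restarts cannot be omitted.

**Theorem 2. On divergence for every operator and every starting point.**

Let $\|F\|<1/2$. Suppose that for some $\delta>0$ and $0\le\theta<1$, and for all $r,r'\in Y$,
$$\langle Fr,r\rangle\ge\delta\|r\|^2,\qquad |\langle Fr,r'\rangle-\langle Fr',r\rangle|\le2\theta\sqrt{\langle Fr,r\rangle\langle Fr',r'\rangle}. \tag{9}$$
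Let $q_0\ne q^*$ be arbitrary.

(a) The $1$-moment MEM diverges or breaks down. With $\omega_*=1/(1+\theta^2)$, its overshoots satisfy
$$\omega_k\ge\omega_*\left(1-(1-\delta/\omega_*)^{k+1}\right). \tag{10}$$
Every step with $k+1\ge\frac1\delta\ln\frac2{1-\theta^2}$ increases the distance to $q^*$. If $J$ is strongly convex and there is no breakdown, this distance eventually grows at least geometrically.

(b) The $\infty$-moment MEM diverges or breaks down, and all its residuals satisfy $\|r_k\|\ge\frac23\delta\|r_0\|$.

**Proof.** (a) We have $\delta\le\delta_k<1/2$ and $\omega_*>1/2$. By (9) and the inequality between the arithmetic and geometric means,
$$|\chi_k|\le\delta_{k-1}N_{k-1}+\theta^2\delta_kN_k.$$
So (8) gives $\beta_k\ge1-\delta_k/\omega_*>0$ for $k\ge1$. By (7) and induction, $\omega_k\ge\delta\Gamma_k>0$. In view of (5), no iterate equals $q^*$.

Using (7) again,
$$\omega_*-\omega_k\le(1-\delta_k/\omega_*)(\omega_*-\omega_{k-1}),\qquad k\ge0.$$
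The factors lie in $(0,1-\delta/\omega_*]$, so iteration gives (10). The right side of (10) exceeds $1/2$ once $e^{-\delta(k+1)}\le(1-\theta^2)/2$. From that step on, $\omega_k\ge\omega'$ for a fixed $\omega'>1/2$, and $\|e_k\|$ increases.

Suppose that the run is infinite and $\|e_k\|$ is bounded. By (5), the series $\sum(2\omega_k-1)\|h_k\|^2$ converges. For large $k$,
$$\delta\Gamma_k\le\omega_k\le\frac{\omega'}{2\omega'-1}(2\omega_k-1).$$
Lemma 3 now gives $\liminf\|e_k\|=0$, which is impossible for an eventually increasing positive sequence. Hence $\|e_k\|\to\infty$.

In the strongly convex case, (3) gives $\|h_k\|^2\ge\frac4{9\kappa}\|e_k\|^2$, and geometric growth follows from (5).

(b) All later steps are orthogonal to $h_0$, so $\langle p_0,e_k\rangle=\omega_0=\delta_0$ for $k\ge1$. Equivalently,
$$\langle(I-F)r_0,r_k\rangle=-\delta_0N_0.$$
This proves the residual bound. By (3), the step lengths are bounded away from zero. The steps are mutually orthogonal, so an infinite run has $\|q_k-q_0\|\to\infty$.

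QED.

The hypotheses hold on a set with nonempty interior. If $0<t<1/4$ and $\|F-tI\|<t/3$, then (9) holds with $\delta=2t/3$ and $\theta=1/2$.

Breakdown is often impossible. Let $F=\delta I$, and suppose that the vectors $B^je_0$ are linearly independent. With $K_k=\operatorname{Lin}\{Be_0,\dots,B^ke_0\}$, induction gives $s_k\in K_{k+1}\setminus K_k$, so both methods diverge. For compact $A$, this covers every $e_0$ that is not a finite sum of eigenvectors of $B$.

Although both methods fail, the accuracy they can reach beforehand is very different.

**Theorem 3. On the accuracy attainable by the $1$-moment MEM.**

Let $m=1$, $q_0\neq q^*$ and $F=\delta I$ with $0<\delta<1/2$.

(a) All iterates satisfy $\|e_k\|\ge e^{-1/\delta}\|e_0\|$.

(b) Let $J$ be strongly convex with condition number at most $\kappa$. Suppose that the run with $F=0$ has $q_k\neq q^*$ for all $k\le32\kappa$. Then, for all sufficiently small $\delta$, every step with $k\le1/(160\kappa\delta)$ is defined and decreases the distance, and
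$$\min_k\|e_k\|\le\exp\left(-\frac1{640\kappa^2\delta}\right)\|e_0\|.$$

**Proof.** (a) Suppose that $\omega_k\le1/2$. The definition of $\omega_k$ gives $\|e_k\|\ge(1-\omega_k)\|h_k\|$, and then (5) gives
$$\|e_{k+1}\|\ge\frac{\omega_k}{1-\omega_k}\|e_k\|.$$
By (10) with $\theta=0$, the factor is at least $(1-\delta)^{-k-1}-1\ge(k+1)\delta$. If $\omega_k>1/2$, the distance increases. Therefore
$$\ln\frac{\|e_k\|}{\|e_0\|}\ge\sum_{j\ge1}\ln\min(1,j\delta)\ge\frac1\delta\int_0^1\ln t\,dt=-\frac1\delta.$$

(b) Here (3) gives $\|h_k\|^2\ge N_k$. By (5),
$$N_k\ge\|e_k\|^2/\kappa\ge\omega_{k-1}^2N_{k-1}/\kappa.$$
Lemma 2 gives $\omega_0=\delta$ and
$$\omega_k-\omega_{k-1}=\delta(1-\omega_{k-1})+\delta\,\omega_{k-1}N_{k-1}/N_k.$$
So, as long as $0<\omega_{k-1}\le1/4$,
$$\frac34\delta\le\omega_k-\omega_{k-1}\le\frac{5\kappa\delta}{4\omega_{k-1}}. \tag{11}$$

Put $n=\lfloor1/(160\kappa\delta)\rfloor$. We prove by induction that
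$$\omega_k\le\tfrac3{16}+10\kappa\delta k\le\tfrac14,\qquad k\le n.$$
This bound also excludes breakdown at these steps.

For $k\le32\kappa$, the exact run has $N_k>0$ and $\omega_k=0$, and hence $s_k\ne0$. These finitely many steps depend continuously on $\delta$, so the bound holds for small $\delta$.

Let $k>32\kappa$. The left inequality in (11) gives $\omega_{k-1}\ge\frac34k\delta$. If $\omega_{k-1}\le1/8$, the right inequality gives
$$\omega_k\le\frac18+\frac{5\kappa}{3k}\le\frac3{16}.$$
If $\omega_{k-1}>1/8$, it gives $\omega_k\le\omega_{k-1}+10\kappa\delta$. This completes the induction.

By (5), $\|e_{k+1}\|^2\le\left(1-\frac1{2\kappa}\right)\|e_k\|^2$ for $k\le n$. Hence $\|e_{n+1}\|\le e^{-(n+1)/(4\kappa)}\|e_0\|$, as required.

QED.

On the problems of part (b), the $1$-moment method reaches relative accuracy $\exp(-\Theta(1/\delta))$, whereas the error of the $\infty$-moment method stays at least of order $\delta$. This agrees qualitatively with the thermoacoustic experiment in [1], although it does not identify the errors present there. It also shows that a short successful run is no evidence of convergence.

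We now treat all values of $m$ together.

**Theorem 4. On the absence of an admissible error level for every $m\ge1$.**

Let $\dim H=\infty$ and $0\ne q_0-q^*\in\operatorname{Ran}A^*$. For every $\delta>0$ there is an operator $F$ with $\|F\|\le\delta$ such that the $m$-moment MEM generates the same infinite sequence for all $1\le m\le\infty$, and
$$J(q_k)\to\infty,\qquad \|q_k-q^*\|\to\infty.$$

**Proof.** It suffices to construct a bounded operator $M$ such that
$$|\langle(M-B)x,x'\rangle|\le\delta\|Ax\|\,\|Ax'\|\qquad\text{for all }x,x'\in H, \tag{12}$$
and such that the run with $\tilde g_k=Me_k$ has the stated properties. Indeed, (12) and the Riesz representation theorem on the closure of $\operatorname{Ran}A$ give $M=A^*(I-F)A$ with $\|F\|\le\delta$.

We first pass to a nearby problem on which the exact method terminates. We then turn termination into breakdown, and breakdown into divergence.

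*Step 1. A nearby problem with finite termination.* Fix $\eta>0$ with $e^{2\eta}-1<\delta$. Call two positive quadratic forms *$\eta$-close* if their ratio lies in $[e^{-\eta},e^{\eta}]$. We construct a bounded self-adjoint operator $B_1$, with form $Q(x)=\langle B_1x,x\rangle$, such that:

1. $Q(x)$ is $\eta$-close to $\|Ax\|^2$;
2. the space $X=\operatorname{Lin}\{B_1^je_0:j\ge0\}$ has finite dimension $d\ge1$, and $Q(x)=\|Ax\|^2$ on $X$;
3. $X^\perp$ contains orthonormal eigenvectors $v_d,v_{d+1},\dots$ of $B_1$, with eigenvalues $\lambda_k>0$.

Let $\phi$ round each positive number up to an integer power of $e^{\eta/4}$. Since $B$ is injective, $H$ is the orthogonal sum of the eigenspaces of $\phi(B)$. The form of $\phi(B)$ is $\eta/4$-close to $\|Ax\|^2$.

Let $\Pi_\tau$ be the spectral projector of $B$ for $(\tau,\infty)$, where $\tau>0$. Then $\Pi_\tau e_0$ is a finite sum of eigenvectors of $\phi(B)$. Since $\operatorname{Ran}A^*=\operatorname{Ran}B^{1/2}$, we can write $e_0=B^{1/2}w$, and
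$$\|\Pi_\tau e_0-e_0\|_*\le\|\Pi_\tau w-w\|\to0\qquad(\tau\to0).$$

Lemma 4 gives an orthogonal operator $U_0$ taking $\Pi_\tau e_0$ to a multiple of $e_0$. For small $\tau$, the form of $B_0=U_0\phi(B)U_0^{-1}$ is $\eta/2$-close to $\|Ax\|^2$. The vector $e_0$ lies in a space $X_0$ spanned by finitely many eigenvectors of $B_0$.

Define $B_1$ as the compression of $B$ on $X_0$, and as $B_0$ on $X_0^\perp$. Its form is $\eta/2$-close to that of $B_0$, which gives property 1. Property 2 holds because $X\subset X_0$. Property 3 holds because $X_0^\perp$ is infinite-dimensional and has an orthonormal basis of eigenvectors.

These objects are now fixed. Below, $o(1)$ refers to a new parameter $\varepsilon\to0^+$ and is uniform in $k$.

*Step 2. Breakdown.* Apply Lemma 1 to
$$T:X\to X\oplus\mathbb R,\qquad Tx=(B_1^{1/2}x,0),\qquad \rho_0=(B_1^{1/2}e_0,\varepsilon).$$
Here $K_k=\operatorname{Lin}\{B_1e_0,\dots,B_1^ke_0\}$ has dimension $\min(k,d)$. So the process makes exactly $d$ steps $h_k=t_kv_k$, where $t_k>0$ and $v_0,\dots,v_{d-1}$ is an orthonormal basis of $X$. In the rest of the proof, $h_k$ and $p_k=v_k/t_k$ refer to this auxiliary construction.

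Put $x_k=e_0+h_0+\dots+h_{k-1}$. By (4),
$$B_1x_k=(Q(x_k)+\varepsilon^2)(p_{k-1}-p_k)\quad(k<d),\qquad B_1x_d=(Q(x_d)+\varepsilon^2)p_{d-1}. \tag{13}$$
In particular, $x_d\ne0$. For $k<d$, the point $x_k$ lies in the fixed affine space $e_0+K_{d-1}$, which does not contain $0$. Hence these values $Q(x_k)$ have a positive lower bound independent of $\varepsilon$.

*Step 3. Continuation by growing steps.* For $k\ge d$, put $h_k=t_kv_k$ and $p_k=v_k/t_k$, with $t_k>0$ still to be chosen. Let $a_d=x_d$, and $a_k=h_{k-1}$ for $k>d$. In both cases $B_1a_k$ is a nonzero multiple of $v_{k-1}$. Define
$$z_k=x_k\quad(k<d),\qquad z_k=a_k-\frac{Q(a_k)}{\lambda_k}p_k\quad(k\ge d),$$
$$E_k=(z_k-a_k)\otimes p_{k-1}-z_k\otimes p_k\quad(k\ge d).$$

All these vectors are finite sums of eigenvectors of $B_1$. By property 1 they have finite norm $\|\cdot\|_*$. If $t_k\to\infty$ with the earlier lengths fixed, then $p_k\to0$ and $z_k\to a_k$ in this norm. We can therefore choose $t_d,t_{d+1},\dots$ successively so large that
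$$\|E_kx\|_*\le\varepsilon2^{-k}\|Ax\|\ \text{ for all }x,\qquad \left|\frac{Q(z_k)}{Q(a_k)}-1\right|\le\varepsilon,\qquad Q(h_k)\ge k.$$

Put $E=\sum_{k\ge d}E_k$. Then $\|Ex\|_*\le\varepsilon\|Ax\|$, and so $\|E\|\le\varepsilon$ and $|E|\le\varepsilon$. Orthogonality of the steps gives
$$Eh_k=\begin{cases}0,&k<d-1,\\ z_d-x_d,&k=d-1,\\ z_{k+1}-h_k-z_k,&k\ge d.\end{cases}$$
Together with (13) and the definition of $z_k$, this shows that for every $k\ge0$
$$(I+E)h_k=z_{k+1}-z_k,\qquad B_1z_k\in\operatorname{Lin}\{h_{k-1},h_k\}, \tag{14}$$
where $h_{-1}=0$.

The number $\nu_k=-\langle B_1z_k,h_k\rangle$ equals $Q(x_k)+\varepsilon^2$ for $k<d$, and $Q(a_k)$ for $k\ge d$. Hence
$$\nu_k=(1+o(1))Q(z_k),\qquad\text{and}\qquad \nu_k\to\infty\ \text{ as }k\to\infty. \tag{15}$$

*Step 4. Return to the given problem.* Let $y=(I+E)^{-1}e_0$. Then $\|y-e_0\|_*=\|Ey\|_*=o(1)$. Lemma 4 gives $W=cU$ with $Wy=e_0$, $c=1+o(1)$ and $|U^{\pm1}-I|=o(1)$. Define
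$$e_k=W(I+E)^{-1}z_k,\qquad \sigma_k=\frac{\|Ae_k\|^2}{c^2\nu_k}.$$
For $k=0$ this is the given initial error. By (14), $e_{k+1}-e_k=Wh_k$, and these differences are mutually orthogonal.

By (15), $\sigma_k=(1+o(1))\|Az_k\|^2/Q(z_k)$. Properties 1 and 2 now give
$$\sigma_k=1+o(1)\quad(k<d),\qquad e^{-\eta}-o(1)\le\sigma_k\le e^\eta+o(1)\quad(k\ge d). \tag{16}$$

Let $S$ multiply each $v_k$ by $\sigma_k$ and act as the identity on the orthogonal complement of all the $v_k$. Set
$$M=USB_1(I+E)U^{-1}.$$
Then $Me_k=WSB_1z_k$. By (14),
$$Me_k\in\operatorname{Lin}\{Wh_{k-1},Wh_k\},\qquad \langle Me_k,Wh_k\rangle=-c^2\sigma_k\nu_k=-\|Ae_k\|^2.$$
By induction on $k$, for every $m\ge1$ formula (2) gives
$$s_k=\|Ae_k\|^2\,\frac{Wh_k}{\|Wh_k\|^2},$$
and the step made is exactly $Wh_k$. Thus the method generates the points $q^*+e_k$. By (15) and (16), $\|Ae_k\|^2=c^2\sigma_k\nu_k\to\infty$, and therefore also $\|e_k\|\to\infty$.

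It remains to verify (12). Decompose $H$ into $X$, the lines spanned by $v_k$ for $k\ge d$, and the remaining orthogonal complement. These subspaces are invariant under $S$ and $B_1$, so they are also orthogonal for the form $Q$. On the fixed finite-dimensional space $X$ we have $S\to I$. Hence (16) gives
$$Q((S-I)x)^{1/2}\le(e^\eta-1+o(1))\,Q(x)^{1/2}.$$

Since $\langle Mx,x'\rangle=\langle B_1(I+E)U^{-1}x,\,SU^{-1}x'\rangle$, the Cauchy–Schwarz inequality for $Q$ yields
$$|\langle(M-B_1)x,x'\rangle|\le\left(e^\eta(e^\eta-1)+o(1)\right)\|Ax\|\,\|Ax'\|.$$
Property 1 and symmetry give
$$|\langle(B_1-B)x,x'\rangle|\le(e^\eta-1)\|Ax\|\,\|Ax'\|.$$
The two constants add up to $e^{2\eta}-1+o(1)$, which is below $\delta$ for small $\varepsilon$.

QED.

If $\delta<1/2$, Theorem 1 applies to the same operator $F$. So the inexact adjoint that makes every moment method diverge leaves the method with $m=0$ convergent from every starting point.

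## 5. Checking sharpness on explicit examples

### *5.1. The condition $\theta<1$*

Identify $H=Y=\mathbb R^2$ with $\mathbb C$, and take $A=I$ and $m=1$. Let $F$ be multiplication by $\zeta=\delta(1+i\theta)$, where $\delta,\theta>0$ and $|\zeta|<1/2$. Both inequalities in (9) hold with these $\delta$ and $\theta$.

The first step is $h_0=-e_0/(1-\bar\zeta)$, so $e_1=\bar\zeta h_0$. The method commutes with rotations of the plane. At $k=1$ we may therefore assume that $h_{k-1}$ is real and $e_k=t(1-i\theta)$ with real $t\ne0$. In this configuration,
$$\tilde g_k=e_k-t\delta(1+\theta^2),\qquad s_k=it\theta,\qquad h_k=\frac{it(1+\theta^2)}{\theta},\qquad e_{k+1}=\frac i\theta\,e_k.$$
Multiplication by $-i$ restores the configuration, so the last formula holds for all $k\ge1$.

The method diverges for $\theta<1$, enters a cycle of length four for $\theta=1$, and converges for $\theta>1$. Thus the condition $\theta<1$ in Theorem 2(a) cannot be relaxed, however small $F$ is.

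### *5.2. The step at which the distance starts to grow*

Let $H=Y=\mathbb R^n$ with standard basis $v_0,\dots,v_{n-1}$. For a large parameter $R$, define
$$(Aq)^{(0)}=q^{(0)},\qquad (Aq)^{(j)}=R^j\left(q^{(j)}-q^{(j-1)}\right)\quad(1\le j<n).$$
We do not normalize $A$, since this does not affect the iterates. Take $f=v_0$, so that $q^*=(1,\dots,1)$. Let $q_0=0$, $F=\delta I$ with $0<\delta<1/2$, and let $m\ge1$ be arbitrary.

We claim that, for $k<n$, the step $h_k$ lies in $\operatorname{Lin}\{v_0,\dots,v_k\}$ and
$$h_k\to(1-\delta)^{-k-1}v_k\qquad(R\to\infty).$$
For $k=0$ this is immediate. Suppose it holds for the earlier steps, and put $x=(1-\delta)^{-k}$. Then $\tilde g_k\in\operatorname{Lin}\{v_0,\dots,v_k\}$, and
$$R^{-2k}N_k\to x^2,\qquad R^{-2k}\tilde g_k\to(1-\delta)x(v_{k-1}-v_k),\qquad R^{-2k}s_k\to(1-\delta)xv_k.$$
The claim follows from (2).

Consequently $\omega_k\to1-(1-\delta)^{k+1}$, which is equality in (10) for $\theta=0$. So the bound $(\ln2)/\delta$ on the onset of growth is asymptotically sharp as $\delta\to0$.

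This example also bears on the suggestion in [1] to stop when the gradient becomes nearly collinear with the previous step. The run in Theorem 4 does contain nearly degenerate steps of that kind. Here, by contrast, the angle between the gradient and the span of the stored steps tends to $\pi/4$ for $1\le k<n$. Yet the limit of $\|e_n\|/\|e_0\|$ is at least
$$\frac{(1-\delta)^{-n}-1}{\sqrt n}.$$
Hence, for every $m\ge1$, the error can grow by an arbitrarily large factor before a small-angle test reacts.

## 6. Conclusion

The convergence theorems for the moment minimal error methods cannot be extended to any positive level of error in the adjoint operator. The admissible relative error is exactly $1/2$ for $m=0$ (Theorem 1) and zero for every $m\ge1$ (Theorem 4). For $m=1$ and $m=\infty$, a slight underestimate of the gradient causes divergence or breakdown on every problem (Theorem 2). For $m=1$, very high accuracy can precede the failure (Theorem 3), and a known bound on $\|F\|$ below $1/2$ gives a restart rule that prevents it.

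For $2\le m<\infty$, the error constructed in Theorem 4 depends on the problem and the starting point, and the proof uses infinite dimension and a range condition. Whether $F=\delta I$ causes failure from every starting point for these $m$ is not settled here.
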